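# Maximal Distance to Uncontrollability of Structured Networks: Sharp Complexity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural controllability guarantees that some link weights make a network controllable, but not that any weights keep it far from uncontrollability. This paper concerns the *margin* of a sparsity pattern with $n$ states: the largest distance to uncontrollability, under unstructured perturbations, among its real realizations of spectral norm at most one. We prove that, for an absolute constant $C$: i) for every $0<\alpha<1/2$, it is NP-hard to distinguish margin at least $n^{-C}$ from margin at most $\exp(-n^\alpha)$, even for structurally controllable single-input patterns of bounded degree; ii) if also $\alpha+\beta<1$ and the degree bound is dropped, this remains NP-hard when the small margin must persist after the insertion of any $n^\beta$ links. Both thresholds are sharp. If $\alpha>1/2$ or $\alpha+\beta>1$, polynomial time algorithms exceed $\exp(-n^\alpha)$, within the insertion budget, on every sufficiently large structurally controllable pattern. Hence, unless P = NP, no efficient test decides which topologies admit an inverse polynomial margin. Structurally controllable networks with a self-loop at every state are an exception: their margin is always $\Omega(n^{-2})$.

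## I. Introduction

Much of the theory of network control rests on Lin's theorem [1], which decides from the graph alone whether some link weights make a linear system controllable. It reduces input selection [2], [3] and topology design [4], [5] to questions about matchings and reachability. In this setting Zhang and Zhou [4] studied the distance between controllable and uncontrollable networks, counted in links and actuators. They proved that minimum cost link insertion, link deletion and actuator deletion are NP-hard, and gave a 2-approximation for insertion. With unit costs and no restriction on the new links, insertion is solvable in polynomial time [4], [5].

The numerical counterpart of this distance, to which [4] also refers, is the norm of the smallest perturbation that makes a system uncontrollable [6], [7]. A system with a tiny distance cannot be told from an uncontrollable one in finite precision, and exact controllability tests are known to be misleading for large networks [8]. A designer therefore faces two questions: 1) given a topology, how far from uncontrollability can the best weights place it? 2) if that is not far enough, how many links must be added?

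Most earlier work takes the weights as given. The distance of a given system can be estimated efficiently [9]. Versions with structured perturbations are studied in [10], [11], and computing such a version is NP-hard [12]. Generic tolerance to perturbations with a prescribed support is studied in [13]. A chain of $n$ integrators has distance of order $1/n$ [14]. On the design side, actuator selection for a numerical system is NP-hard [15], and [16] tunes link weights numerically for Gramian metrics. To our knowledge, the complexity of questions 1) and 2) has not been determined.

Our main result is that Lin's theorem has no efficient quantitative counterpart unless P = NP. For real weights of norm at most one and unstructured perturbations, we prove that: i) the best achievable distance is NP-hard to approximate within $\exp(n^{1/2-\varepsilon})$, even with one input and bounded degree; and ii) it is NP-hard to decide whether an inverse polynomial distance needs no new link or more than $n^{1-\varepsilon}$ new links, even when every link may be inserted at unit cost. Complementary algorithms show that the range of exponents in the hardness theorems is exact, apart from its boundary. Result ii) concerns a setting in which ordinary structural controllability is easy to achieve optimally.

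The reductions must exclude every real choice of weights. They do so by making an unsatisfied clause force the eigenvalues of successive parts of the network onto geometrically decreasing scales. The encoding of a variable by two parallel paths follows the classical flow reduction of [17]. The geometric weights in Algorithm 1, and the product estimate used for them, follow an idea of Newman [18] from rational approximation.

Section II fixes notation and states the two problems. Section III treats weight selection, Section IV treats link insertion, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Patterns and Structural Controllability

Consider $x(t+1)=Ax(t)+Bu(t)$ with $n$ states. A *pattern* $\mathcal G$ is a digraph on the states and inputs in which no link ends at an input. A *realization* gives each link $v\to v'$ a real weight $a(v,v')$, possibly zero. This weight is the entry of $[A,B]$ in row $v'$ and column $v$, and all other entries vanish. For a set $P$ of states, $A_P$ is the corresponding principal submatrix. Norms are Euclidean or spectral.

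A self-loop counts as a cycle. A *stem* is a path starting at an input, possibly containing no state. A *cactus* consists of a stem and a sequence of cycles, all disjoint, together with one *feeding link* into each cycle from the stem or an earlier cycle. The head of that link is the *entry* of the cycle. A pattern is *structurally controllable* if it has a controllable realization.

**Lemma 1** ([1], [19]). A pattern is structurally controllable if and only if every state is reachable from an input and the states can be covered by disjoint stems and cycles. In that case the states can be covered by disjoint cacti, which can be found in polynomial time.

### B. Distance to Uncontrollability

By [7], the least norm of a complex perturbation of $[A,B]$ that destroys controllability is

$$d(A,B)=\min_{\lambda\in\mathbb C}\ \min_{0\ne w\in\mathbb C^n}\frac{\|w^{\mathsf T}[A-\lambda I,\,B]\|}{\|w\|}.\tag{1}$$

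The perturbation may change zero entries. We call $w^{\mathsf T}[A-\lambda I,B]$ the *residual*. Its coordinate at a vertex $v$ is

$$\sum_{v'}a(v,v')\,w_{v'}-\lambda w_v,\tag{2}$$

where $w_v=0$ if $v$ is an input.

The distance scales linearly with the weights. Call a realization *normalized* if $\|[A,B]\|\le1$, and define the *margin*

$$\mu(\mathcal G)=\max\{d(A,B):(A,B)\text{ is a normalized realization of }\mathcal G\}.$$

Then $0\le\mu\le1$, and $\mu>0$ exactly when $\mathcal G$ is structurally controllable. If disjoint single-input subpatterns cover the states, then $\mu(\mathcal G)$ is at least the smallest of their margins, because zero weights on the other links give a direct sum.

### C. Problem Statements

**Problem 1** (Maximal margin weight selection). Given a structurally controllable pattern $\mathcal G$, compute $\mu(\mathcal G)$.

**Problem 2** (Minimum link insertion with a margin constraint). Given $\mathcal G$ and $\tau>0$, insert as few state links and input links as possible so that the margin is at least $\tau$.

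## III. Maximal Margin Weight Selection Problem

### A. Hardness

**Theorem 1.** There is an absolute constant $C$ such that, for every fixed $0<\alpha<1/2$, it is NP-hard to distinguish

$$\text{(a) }\mu(\mathcal G)\ge n^{-C}\qquad\text{from}\qquad\text{(b) }\mu(\mathcal G)\le\exp(-n^\alpha).$$

This holds for structurally controllable single-input patterns with all in-degrees and out-degrees at most 5.

We begin with two local consequences of (1). In both, $(A,B)$ is normalized and $d=d(A,B)>0$. For a set $P$ of states with a designated entry and exit, define its *gain*

$$g_P(\lambda)=\big[(\lambda I-A_P)^{-1}\big]_{\mathrm{exit},\,\mathrm{entry}}.$$

The first lemma says that every eigenvalue must be transmitted by some part upstream of it.

**Lemma 2.** Let $V,P_1,\dots,P_s$ be disjoint sets of states with union $U$. Suppose that every link entering $V$ from outside starts at the exit of some $P_j$. Suppose also that every link entering $P_j$ from outside ends at its entry and starts outside $U$. If $\zeta$ is an eigenvalue of $A_V$ but of no $A_{P_j}$, then $|g_{P_j}(\zeta)|\ge d$ for some $j$.

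**Proof.** On $V$, let $w$ be a unit left eigenvector of $A_V$ for $\zeta$. Put

$$b_j=\sum_{v\in V}a(\mathrm{exit}(P_j),v)\,w_v .$$

Normalization gives $\sum_j|b_j|^2\le1$. On $P_j$, let $w^{\mathsf T}$ be $b_j$ times the exit row of $(\zeta I-A_{P_j})^{-1}$. Put $w=0$ outside $U$.

For $\lambda=\zeta$ the residual vanishes on $U$. Outside $U$ it involves only the values $b_jg_{P_j}(\zeta)$ of $w$ at the entries, so its norm is at most $\max_j|g_{P_j}(\zeta)|$. Since $\|w\|\ge1$, the claim follows from (1). ∎

The second lemma says that one vertex cannot serve two nearly singular parts at the same $\lambda$.

**Lemma 3.** Let $P,P'$ be disjoint sets of states with no links between them. Suppose that all links entering $P\cup P'$ from outside start at one vertex $h$. Then, for every $\lambda$,

$$\max\{\sigma_{\min}(A_P-\lambda I),\ \sigma_{\min}(A_{P'}-\lambda I)\}\ge d.$$

For $\lambda=0$, the entering links may also start at other vertices $f$, provided that for each such $f$ there is a state $f'\notin P\cup P'$ whose only incoming link is $f\to f'$.

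**Proof.** Suppose both singular values are less than $d$, and take unit left vectors on $P$ and $P'$ attaining them. Some unit linear combination $w$ of these has zero residual at $h$. Its residual on $P\cup P'$ has norm less than $d$. In the first case the residual vanishes elsewhere, contradicting (1).

In the second case $a(f,f')\ne0$, since otherwise $[A,B]$ has a zero row and $d=0$. Choose $w_{f'}$ to cancel the residual at $f$. As $\lambda=0$, no other coordinate of the residual changes, and $\|w\|$ does not decrease. The same contradiction follows. ∎

**Construction.** A *module* is a path $v_1\to\dots\to v_L$, with entry $v_1$ and exit $v_L$, together with further links. A *ring* has the link $v_L\to v_1$. A *loop module* has a self-loop at every vertex. For a module $Q$, let $\chi_Q(\lambda)=\det(\lambda I-A_Q)$, and let $\pi_Q$ be the product of its $L-1$ path weights. For both types,

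$$g_Q(\lambda)=\pi_Q/\chi_Q(\lambda).\tag{3}$$

Let $\Phi$ be a 3-CNF formula with $\nu$ variables and $m$ clauses, each clause involving three distinct variables. After eliminating pure literals, we may assume that every literal occurs. For $L\ge65$ and odd $H\ge3$, the *core* of $\Phi$ has the following parts.

1. **Modules.** For each clause $c$, literal $\ell\in c$ and *level* $t=1,\dots,H$, there is a module $Q(c,\ell,t)$. It is a ring for odd $t$ and a loop module for even $t$.
2. **Lanes.** There are junctions $h_0,\dots,h_\nu$, of which $h_1,\dots,h_\nu$ are states with self-loops. The *lane* of a literal $\ell$ of variable $i$ consists of its modules in lexicographic order of $(c,t)$. Link $h_{i-1}$ to the first entry, each exit to the next entry, and the last exit to $h_i$. The vertex linked in this way to a module is its *predecessor*.
3. **Relays.** For each $(c,t)$ there is a 2-cycle $f\to f'\to f$. The predecessors of the three modules $Q(c,\cdot,t)$ are linked to $f$, and $f$ is linked to the three entries.
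4. **Probes.** For each $c$ there is a state with a self-loop, which receives links from the exits of the three modules $Q(c,\cdot,H)$. We regard it as level $H+1$ of $c$.

The junction $h_0$ will either be the input or be identified with $h_\nu$. The purpose of a relay is to let the lanes of a clause serve one another at nonzero $\lambda$, but not at $\lambda=0$.

**Lemma 4.** Let $\Phi$ be unsatisfiable. Let a pattern contain its core, with no further link ending in a module, relay or probe. Suppose a normalized realization has $d>e^{-L/200}$. Then some clause has the following property. If $R_t$ is the largest spectral radius of its modules at level $t$, and $R_{H+1}$ is the modulus of the self-loop weight of its probe, then

$$d\le R_t\le1\quad(1\le t\le H),\qquad R_{t+2}\le R_t/2\quad(1\le t\le H-1).$$

**Proof.** Call a module $Q$ *open* if $\sigma_{\min}(A_Q)<d$. The matrix of a lane is block triangular with its modules as diagonal blocks. If it is invertible, its inverse has the $A_Q^{-1}$ as diagonal blocks. Hence a lane containing an open module has smallest singular value less than $d$.

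Links enter the two lanes of variable $i$ only from $h_{i-1}$ and from relays. By Lemma 3 with $\lambda=0$, these lanes do not both contain open modules. Some truth assignment therefore makes true every literal whose lane contains an open module. It falsifies a clause $c$, and no module of $c$ is open.

For each module $P$ of $c$ we thus have $\|A_P^{-1}\|\le1/d$. This gives $R_t\ge d$ for $t\le H$ and, by (3), $|\pi_P|\le|\chi_P(0)|/d$. Normalization gives $R_t\le1$.

Let $\zeta$ be an eigenvalue of a module or probe of $c$ at a level $t\ge2$. We claim that some module $P$ of $c$ at level $t-1$ satisfies

$$|\chi_P(\zeta)|\le d^{-2}|\chi_P(0)|<e^{L/100}|\chi_P(0)|.\tag{4}$$

This is clear if $\zeta$ is an eigenvalue of one of these three modules. Otherwise apply Lemma 2 to them, taking for $V$ the probe, or the given module together with its relay. In the latter case $A_V$ is block triangular, so it has $\zeta$ as an eigenvalue. We obtain $d\,|\chi_P(\zeta)|\le|\pi_P|$ for some $P$, which proves (4).

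*Even $t$.* Here $P$ is a ring, so $\chi_P(\lambda)=\lambda^L-\gamma$ with $|\gamma|\le R_{t-1}^L$. Taking $|\zeta|=R_t$ in (4) gives $R_t^L\le(1+e^{L/100})R_{t-1}^L$. Hence $R_t\le2R_{t-1}$.

*Odd $t\ge3$.* A ring of spectral radius $R_t$ has $L$ equally spaced eigenvalues of that modulus. Choose one with $|\operatorname{Re}\zeta|\le\pi R_t/L\le R_t/16$. Now $P$ is a loop module, whose eigenvalues $a_1,\dots,a_L$ are real and satisfy $0<|a_l|\le R_{t-1}$. Suppose $R_t\ge R_{t-1}/4$. Then $y_l=R_t/|a_l|\ge1/4$, and

$$|1-\zeta/a_l|^2\ge1-y_l/8+y_l^2\ge33/32 .$$

Consequently $|\chi_P(\zeta)/\chi_P(0)|\ge(33/32)^{L/2}>e^{L/100}$, contradicting (4). Hence $R_t<R_{t-1}/4$.

Combining two consecutive levels gives $R_{t+2}\le R_t/2$. ∎

For satisfiable formulas we need good weights. A *unit tree* is a cactus in which some cycles that feed nothing may be replaced by loop modules, fed at their entries. Its *units* are its cycles and these loop modules. The parent of a unit is the stem or cycle that feeds it. The *height* is the largest number of units on a chain of parents.

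**Lemma 5.** If a unit tree of height at most $h$, where $h\ge1$, covers the states of a pattern, then $\mu\ge(2n)^{-O(h)}$. Nonnegative weights attaining this bound can be computed from the tree in polynomial time.

**Proof.** Number the units $j=1,2,\dots$, and put $\eta=1/(8n^2)$ and $r_j=1+4j\eta$. Give weight 1 to the stem links and feeding links. If unit $j$ is a cycle, give its links weight $r_j$. If it is a loop module, give its self-loops weight $r_j$ and its path links weight $\eta$. All other weights are zero. The norm is at most $3n$, so it suffices to show that a residual of norm at most 1 forces $\|w\|\le(2n)^{O(h)}$.

Fix $\lambda$. Call unit $j$ *resonant* if $\big||\lambda|-r_j\big|<2\eta$. At most one unit is resonant, and if there is one, then $1<|\lambda|<1+1/n$. Mark that unit and its ancestors.

The matrix of unit $j$ is within $\eta$ of $r_j$ times a permutation matrix. Thus an unmarked unit $Q$ has $\sigma_{\min}(A_Q-\lambda I)\ge\eta$. Its children are also unmarked. If their entry values have modulus at most $M'$, then (2) gives $\|w_Q\|\le(1+nM')/\eta$. Working up from the leaves, we bound all coordinates on unmarked units by some $M=(2n)^{O(h)}$.

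Next treat the stem and the marked units from the top down. On any of these, with states $v_1,\dots,v_q$, equation (2) gives

$$|w_{v_{l+1}}-\kappa w_{v_l}|\le(1+nM)/\eta,\tag{5}$$

except at the one vertex, if any, that feeds a marked child. The conventions are as follows.

- On the stem, $\kappa=\lambda$, $0\le l\le q$, and $w_{v_0}=w_{v_{q+1}}=0$.
- On a cycle, $\kappa=\lambda/r_j$, $1\le l\le q$, and $w_{v_{q+1}}=w_{v_1}$.
- On a loop module, $\kappa=(\lambda-r_j)/\eta$, $1\le l\le q$, and $w_{v_{q+1}}=0$.

In each case both end values are zero or equal to the entry value.

If there is no marked child, iterate (5) from the left when $|\kappa|\le1$ and from the right otherwise. If there is a marked child, we are on the stem or a cycle, and $|\kappa|^{\pm n}\le e$. Iterate from both ends towards the exceptional vertex. Equation (2) at that vertex then bounds the entry value of the marked child. Each of these at most $h+1$ steps increases the bound by a factor polynomial in $n$. ∎

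**Proof of Theorem 1.** Take the core with $H=L$ odd, and let $h_0$ be the input. All degrees are at most 5. Every state is reachable, and the self-loops, rings and relays cover the states. The pattern is therefore structurally controllable. Its size is

$$n=\nu+m\big(L(3L+2)+1\big)\le4mL^2.$$

If $\Phi$ is satisfiable, the junctions and the lanes of the true literals form a stem. Every clause has a true literal, so every relay and probe can be fed from this stem. Feed each module of a false literal from its relay. This is a unit tree of height 2, and Lemma 5 gives (a).

If $\Phi$ is unsatisfiable and some normalized realization has $d>e^{-L/200}$, then Lemma 4 gives

$$d\le R_L\le2^{-(L-1)/2}<e^{-L/200},$$

a contradiction. Hence $\mu\le e^{-L/200}$. Since $\alpha<1/2$, we can choose $L$ polynomial in $m$ with $L/200\ge(4mL^2)^\alpha$. This gives (b). ∎

**Corollary 1.** Fix $\varepsilon>0$. Unless P = NP, no polynomial time algorithm approximates $\mu$ within a factor $\exp(n^{1/2-\varepsilon})$, or finds normalized rational weights whose distance is within that factor of $\mu$.

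**Proof.** Use Theorem 1 with $\alpha>1/2-\varepsilon$. For the second claim we must also test the returned weights. The inequality $d(A,B)>\tau$ says that all leading principal minors of $[A-\lambda I,B][A-\lambda I,B]^*-\tau^2I$ are positive for all $\lambda$. This is a polynomial condition in two real variables, so it is decidable in polynomial time for rational data [20]. ∎

Lemma 1 explains every case of $\mu=0$ by an obstruction that is easy to check. Unless NP = coNP, no family of short, efficiently checkable obstructions can cover all patterns of type (b) while excluding those of type (a).

### B. Approximation and a Restricted Case

The exponent $1/2$ in Theorem 1 cannot be increased, as the following algorithm shows.

**Algorithm 1** (Weights for Problem 1).

1. Cover the states by disjoint cacti, and give all other links weight zero.
2. In each cactus, set aside the link of each cycle that returns to its entry. What remains is a tree rooted at the input, which is numbered 0.
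3. Number its states in depth-first preorder. At each vertex, visit its successor on its own stem or cycle last.
4. Put $\theta=\lceil\sqrt n\rceil/(\lceil\sqrt n\rceil+1)$. Give weight $\theta^v$ to every cactus link ending at state $v$, including the return links.
5. Divide all weights by $2n$.

**Theorem 2.** For every structurally controllable pattern, Algorithm 1 returns in polynomial time a normalized realization with $d\ge\exp(-O(\sqrt n))$. It is thus an $\exp(O(\sqrt n))$-approximation for Problem 1.

The proof uses a determinant estimate. Consider a tree on $\{0,\dots,n\}$ rooted at the input 0, in which some disjoint paths of states are closed into cycles by return links. Give every link ending at $v$ the weight $\rho_v>0$, and add $c_v$ to $A_{vv}$. Put $\xi_v=(\lambda-c_v)/\rho_v$. For a vertex set $S$ containing 0, define

$$F(S)=\prod_{D}\Big|1-\prod_{v\in D}\xi_v\Big|\cdot\prod_{v}|\xi_v|.$$

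Here $D$ ranges over the cycles disjoint from $S$, and the last product is over the vertices in neither $S$ nor these cycles.

**Lemma 6.** For every tree path $Z$ starting at 0,

$$\sigma_{\min}([A-\lambda I,B])\ge\frac{\min_v\rho_v}{2(n+1)}\cdot\frac{F(Z)}{\max_SF(S)}.$$

**Proof.** Assume $F(Z)>0$, and let $z$ be the end of $Z$. Divide row $v$ of $[B,A-\lambda I]$ by $\rho_v$, and add a row 0 with a single 1 in column $z$. Call the resulting square matrix $T$. It is the adjacency matrix of the digraph with an extra link $z\to0$, minus $\operatorname{diag}(0,\xi_1,\dots,\xi_n)$. The only cycle through 0 is $Z$ closed by this link, so $|\det T|=F(Z)$.

By the Leibniz formula, a cofactor of $T$ is a signed sum, over the simple paths $P$ between two given vertices, of the principal minors on the complements of $P$. There are at most two such paths, one using the extra link and one avoiding it. Each minor has modulus $F(P)$, $F(P\cup Z)$ or 0. Therefore

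$$\|T^{-1}\|\le2(n+1)\max_SF(S)/F(Z).$$

Finally, $w^{\mathsf T}[B,A-\lambda I]=(0,\rho_1w_1,\dots,\rho_nw_n)\,T$. ∎

**Proof of Theorem 2.** Each state has at most two incoming cactus links, so Step 5 normalizes the realization. It suffices to treat one cactus before that step. Put $\Delta=\ln(1/\theta)=\Theta(n^{-1/2})$, so that $|\xi_v|=|\lambda|e^{v\Delta}$.

Let $z$ be the last state with $|\xi_z|\le e^{\Delta/2}$, or $z=0$ if there is none. Let $Z$ be the tree path to $z$. Put $t_z=1$, and $t_v=e^{-(|v-z|-1/2)\Delta}$ for $v\ne z$. Then $|\xi_v|\le t_v$ for $v<z$, and $|\xi_v|\ge1/t_v$ for $v>z$.

Write $W_D=\prod_{v\in D}\max(1,|\xi_v|)$, and let $W$ be the same product over all states. A cycle $D$ with entry $v$ has a factor in $F$ of at most $(1+t_v)W_D$. Thus

$$F(S)\le W\prod_v(1+t_v)\quad\text{for every }S.$$

Now consider $F(Z)$. By Step 3, every vertex off $Z$ that lies on the stem, or on a cycle meeting $Z$, comes after $z$. Its factor is therefore $|\xi_v|=\max(1,|\xi_v|)$. A cycle $D$ disjoint from $Z$ lies in the subtree of its entry $v$. That subtree is a preorder interval not containing $z$, so $D$ lies wholly on one side of $z$, and its factor is at least $(1-t_v)W_D$. The states on $Z$ contribute at most $e^{\Delta/2}$ to $W$. Hence

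$$F(Z)\ge e^{-\Delta/2}\,W\prod_{v\ne z}(1-t_v).$$

For $j\ge1$ we have $\sum_{v\ne z}t_v^j\le1/\sinh(j\Delta/2)\le2/(j\Delta)$. It follows that

$$\sum_v\ln(1+t_v)\le1+\frac2\Delta,\qquad-\sum_{v\ne z}\ln(1-t_v)\le\frac{\pi^2}{3\Delta}.$$

Lemma 6 now gives $d\ge\exp(-n\Delta-O(1/\Delta)-O(\ln(2n)))=\exp(-O(\sqrt n))$. ∎

Many physical networks have a self-loop at every state [21]. For these, case (b) of Theorem 1 does not occur when $n$ is large.

**Corollary 2.** If a structurally controllable pattern has a self-loop at every state, then $\mu\ge1/(8(n+1)^2)$. Weights attaining this bound can be found in polynomial time.

**Proof.** Take a spanning forest rooted at the inputs, and treat each tree separately. Number its states in preorder, and let $n_v$ be the size of the subtree of $v$. Use Lemma 6 with no return links, with $\rho_v=n_v/2$, and with self-loop weights $c_v=v+n_v/2$.

The condition $|\xi_v|<1$ says that $\lambda$ lies in the open disc with diameter $(v,v+n_v)$. These discs are nested along the tree and disjoint for unrelated vertices. Hence 0 and the states with $|\xi_v|<1$ form a path $Z$, and this path maximizes $F$. Thus $d\ge1/(4(n+1))$.

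The diagonal part of $[A,B]$ has norm at most $n+1$. The rest has orthogonal columns of norm at most $n/2$. Dividing by $2(n+1)$ proves the claim. ∎

## IV. Minimum Link Insertion Problem with a Margin Constraint

The proof of Theorem 1 uses a long sequence of levels, which a few new links could interrupt. We now make many separate copies of the core compete for the same range of scales.

**Theorem 3.** There is an absolute constant $C$ with the following property. Fix $0<\alpha<1/2$ and $\beta\ge0$ with $\alpha+\beta<1$. For structurally controllable single-input patterns, it is NP-hard to distinguish between:

(a) $\mu(\mathcal G)\ge n^{-C}$;

(b) $\mu(\mathcal G')\le\exp(-n^\alpha)$ for every $\mathcal G'$ obtained from $\mathcal G$ by inserting at most $n^\beta$ links.

In (b), the inserted links may start at states, at the existing input, or at new inputs.

**Proof.** Take $K$ disjoint copies of the core of $\Phi$, each with $h_0$ identified with $h_\nu$. Give each copy a *gate*, which is a cycle $z_1\to\dots\to z_{2L}\to z_1$ with entry $z_1$ and exit $z_L$. Link the input to every gate entry, and link each gate exit to the junction $h_\nu$ of its copy. The pattern is structurally controllable by Lemma 1.

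*Parameters.* Choose rationals $a>\alpha$ and $b>\beta$ with $a\le b$ and $a+b<1$. For an integer $N$, put

$$L=\lceil N^a\rceil,\qquad K=L+\lceil N^b\rceil,\qquad H=2\lceil\log_2N\rceil+9.$$

Then $n=O(mN^{a+b}\log N)$. We can take $N$ polynomial in $m$ and so large that $n\le N$ and $L\ge200N^\alpha$.

*Satisfiable formulas.* In each copy, the junctions and true lanes form one cycle, which we feed from the gate. Feed the relays and probes from this cycle, and the remaining modules from their relays. This is a unit tree of height 4 whose stem has no states. Lemma 5 gives (a).

*Unsatisfiable formulas.* Insert at most $n^\beta$ links. At least $L$ copies are *intact*, meaning that no new link ends in the core or its gate. Suppose a normalized realization has $d>e^{-L/200}$. We derive a contradiction in three steps.

*Step 1: each intact core has eigenvalues on two different scales.* Let $V$ be its set of states, and take the clause given by Lemma 4. The probe has no outgoing link within $V$ other than its self-loop. Its weight $\zeta_2$ is therefore an eigenvalue of $A_V$, and

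$$|\zeta_2|=R_{H+1}\le2^{-(H-1)/2}R_2\le R_2/(16N).$$

Every cycle of the core other than a self-loop or relay traverses a module, and so has length at least $L$. The self-loops and relays are pairwise disjoint. Counting closed walks of length four gives

$$\operatorname{tr}A_V^4=\sum_{\text{self-loops}}a(v,v)^4+2\sum_{\text{relays}}\big(a(f,f')\,a(f',f)\big)^2\ge R_2^4 .$$

Hence $A_V$ has an eigenvalue $\zeta_1$ with $|\zeta_1|\ge R_2\,n^{-1/4}\ge16|\zeta_2|$.

*Step 2: the gate is nearly singular on a whole interval.* Let $G$ be the gate of this core, and let $r$ be the spectral radius of $A_G$. Suppose $r\ge d$. The gain of $G$ is

$$g_G(\lambda)=\frac{p\,\lambda^L}{\lambda^{2L}-\gamma},\qquad|\gamma|=r^{2L},$$

where $p$ is the product of the weights from $z_1$ to $z_L$.

One of $\zeta_1,\zeta_2$, say $\zeta$, has modulus outside $(r/4,4r)$. Lemma 2, applied to $V$ and $G$, gives

$$d\le|g_G(\zeta)|\le2|p|\,r^{-L}4^{-L}.$$

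For real $\lambda\in[r/2,2r]$, either $\lambda$ is an eigenvalue of $A_G$, or

$$|g_G(\lambda)|\ge\frac{|p|\,r^{-L}}{(\lambda/r)^L+(r/\lambda)^L}\ge d\,2^{L-2}>\frac1d .$$

In both cases $\sigma_{\min}(A_G-\lambda I)<d$.

*Step 3: there are too many intervals.* Links enter intact gates only from the original input, so Lemma 3 applies to every pair of them. With $\lambda=0$, it shows that at most one has $r<d$. For the others, it shows that the intervals $[r/2,2r]$ are pairwise disjoint. Their radii lie in $[d,1]$ and differ pairwise by factors greater than 4. The number of intact gates is thus at most

$$2+\log_4(1/d)<L,$$

a contradiction. Therefore $\mu(\mathcal G')\le e^{-L/200}\le\exp(-n^\alpha)$. ∎

Taking $\beta=1-\varepsilon$ and $\alpha=\varepsilon/2$ gives the following consequence.

**Corollary 3.** For every fixed $0<\varepsilon<1$ and $\tau=n^{-C}$, it is NP-hard to distinguish instances of Problem 2 with optimum 0 from instances with optimum greater than $n^{1-\varepsilon}$.

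The condition $\alpha+\beta<1$ cannot be relaxed beyond its boundary.

**Theorem 4.** Given a structurally controllable pattern and $1\le k\le n$, one can find in polynomial time at most $k$ new links from existing inputs, and a normalized realization of the enlarged pattern, with $d\ge(2n)^{-O(n/k)}$.

**Proof.** Cover the states by disjoint cacti, and put $h=\lceil n/k\rceil$. The *depth* of a cycle is the number of cycles on its chain of parents, itself included. Some residue class of depths modulo $h$ contains at most $n/h\le k$ cycles. Feed each of these directly from the input of its cactus. Every cactus becomes a unit tree of height at most $h$, and Lemma 5 applies. ∎

By Theorems 2 and 4, case (b) of Theorem 3 is empty for large $n$ whenever $\alpha>1/2$ or $\alpha+\beta>1$.

**Remark 1** (Real perturbations). The thresholds are unchanged if the perturbations must be real. For normalized systems, the real distance satisfies $d\le d_{\mathbb R}\le5\sqrt d$.

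To see this for $d>0$, take a unit minimizer $w$ in (1), with residual row $s$. Then $|\lambda|\le2$. Adjust the phase so that $w=w_1+iw_2$ with $w_1\perp w_2$ and $\|w_1\|\ge\|w_2\|$. If $\|w_2\|\ge\sqrt d$, the real perturbation

$$-w_1\operatorname{Re}s/\|w_1\|^2-w_2\operatorname{Im}s/\|w_2\|^2$$

cancels the residual and has norm at most $\sqrt d$. Otherwise $w_1$ has a real residual of norm at most $3\sqrt d$ at $\operatorname{Re}\lambda$. Since $\|w_1\|\ge1/\sqrt2$, a real rank-one perturbation of norm at most $5\sqrt d$ cancels it.

**Remark 2** (The role of zero entries). It is essential that perturbations can create weak links outside the pattern. If only existing weights may be perturbed, by real amounts, an inverse polynomial tolerance is always achievable.

Indeed, let a structurally controllable pattern have $E$ links. Some maximal minor $\psi$ of its controllability matrix is a nonzero polynomial of degree at most $n^2$ in the weights. Let $x$ maximize $|\psi|$ on $[-1,1]^E$. Markov's inequality for polynomials bounds each partial derivative on this cube by $n^4|\psi(x)|$. With $\delta=1/(4En^4)$, it follows that $\psi$ has no zero within entrywise distance $\delta$ of $(1-\delta)x$.

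## V. Conclusions

This paper has studied how far real link weights of bounded norm can place a given topology from uncontrollability, under unstructured perturbations. Whether this distance can be positive is a matter of matching and reachability. Whether it can be inverse polynomial is NP-hard to decide, even when the alternative is $\exp(-n^{1/2-\varepsilon})$. With a budget of $n^\beta$ new links, the gap problem with alternative $\exp(-n^\alpha)$ is NP-hard when $\alpha<1/2$ and $\alpha+\beta<1$, and trivial when either inequality is strictly reversed. The boundary cases are not settled here. Nor are undirected patterns and complex weights, since the reductions use both the direction of the links and the reality of the self-loop weights.
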